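# The Minimax Observation Time for DAG Recovery from Multi-Dimensional Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a log-linear point process on $d$ nodes must be observed to recover its signed directed acyclic graph (DAG) when every edge weight has modulus at least $\beta$. The existing guarantee for this model requires a time length $T\gg d^4+d^2\beta^{-2}$ and an eigenvalue condition. Let $m=\min(d,1/\beta)$. Under a contraction condition, we prove that the minimax observation time has order
$$\beta^{-2}(\log d)(\log m)^2 .$$
In particular, the usual scaling $\beta^{-2}\log d$ is unattainable in this model. Without the contraction condition the lower bound persists, and it is attained up to a factor $\exp(C\sqrt{\log m})$. If the network also contains arbitrarily many unobserved nodes, the same statements hold with $m=1/\beta$. Our estimator measures the jump in a node's event rate when an event of another node leaves the lag window. It needs no eigenvalue, incoherence, degree or stationarity assumption, and no non-convex optimization.

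**Keywords:** causal structure; hidden confounders; minimax rate; multivariate counting process; Structural Hamming Distance.

## 1 Introduction

Event times recorded at many nodes, such as the spike trains of a group of neurons, form a multi-dimensional temporal point process (MuTPP). A basic task is to decide which nodes act directly on which others. Recordings are often short relative to the size of the network, individual effects are weak, and many nodes go unrecorded. It is therefore useful to know how much observation time the task requires.

Zhang, Gao and Jia (2024), abbreviated to ZGJ, studied this task for the log-linear model of Gao et al. (2024). Their Theorem 3 shows that a global minimizer of a DAG-constrained penalized likelihood recovers the signed graph and has Frobenius error $O_{\rm P}(d/\sqrt T)$. It assumes that $d^4/T\to0$, that $\beta\sqrt T/d\to\infty$, and that the Hessian eigenvalues are bounded below. It also needs penalty weights that are already small on the true edges and large elsewhere. ZGJ leave confounders and feedback cycles as open issues.

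High-dimensional results exist for related Hawkes models. Chen et al. (2017) and Cai et al. (2024) treat nonlinear processes under stability and further regularity conditions. Mossel and Sridhar (2026) recover the undirected graph of a bounded-degree, non-stationary linear Hawkes process in time $\mathrm{polylog}(d)$, even with unobserved nodes. Linkerhägner et al. (2026) prove that order $\log d$ is necessary and sufficient for stationary linear Hawkes networks with fixed in-degree and fixed weak coupling. They leave the optimal dependence on the coupling strength open. These results do not determine the joint dependence on $d$ and $\beta$ in the model considered here.

Our contributions are as follows.

- We estimate all weights with error $d^{o(1)}/\sqrt T$, assuming only bounded covariates and bounded incoming weights (Theorem 1). A nearly parametric rate remains valid with cycles and any number of unobserved nodes.
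- We obtain both conclusions of ZGJ's theorem under weaker conditions, with an estimator computed by convex programming (Theorem 2). For fixed $\beta$, graph recovery allows $d$ to be exponential in $T$.
- We show that every method needs time of order $\beta^{-2}(\log d)(\log m)^2$, and that this is sharp under a contraction condition (Theorem 3). The extra factor arises because $e^{O(k)}$ descendants of a node can reproduce its covariate to accuracy $1/k$.

Several ingredients have precedents. Detecting edges from abrupt rate changes in a pair of nodes is the idea of Mossel and Sridhar (2026). It is related to fine-timescale spike train analysis (Platkiewicz et al., 2021) and to regression discontinuity (Hahn et al., 2001). Our construction of the process is a Kalikow-type decomposition (Galves and Löcherbach, 2013; Phi et al., 2023). The principle that few queries yield a polynomial of low degree comes from decision-tree complexity (Nisan and Szegedy, 1994). Producing monomials by differentiating in the weights is standard in neural network approximation (Pinkus, 1999). The main new steps are Lemmas B.1 and B.5.

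Section 2 states the model, Section 3 defines the estimator, and Section 4 gives the results. Section 5 lists remaining questions. Notations and proofs are in Appendices A and B.

## 2 Modeling causal structure with unobserved nodes

Let $N_1,\dots,N_D$ be counting processes with conditional intensities
$$\lambda_j(t)=\exp\Big\{w^*_{0,j}+\sum_{i=1}^D w^*_{i,j}x_i(t)\Big\},\qquad x_i(t)=g\big(N_i([t-\phi,t))/\phi\big).\tag{1}$$
The lag width $\phi>0$ and the shape function $g$ are known. This is the model of ZGJ, written with left-continuous covariates. There is an edge from $i$ to $j$ when $w^*_{i,j}\neq0$.

We observe $N_1,\dots,N_d$ on $[0,T]$, where $2\le d\le D$. Under *complete observation*, it is known that $D=d$. Under *partial observation*, $D$ is finite but unknown and unrestricted.

The target is $\mathbf W^*=(w^*_{i,j})_{1\le i,j\le d}$, whose number of edges is $s^*$. A tilde indicates that intercepts are included. With $x_0\equiv1$ and $\tilde{\boldsymbol x}=(x_0,\dots,x_d)^\top$, the loss is $\mathcal L=\sum_{j\le d}\mathcal L_j$, where
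$$\mathcal L_j(\tilde{\boldsymbol w}_j)=\frac1T\int_0^T\big\{e^{\tilde{\boldsymbol w}_j^\top\tilde{\boldsymbol x}(t)}\,dt-\tilde{\boldsymbol w}_j^\top\tilde{\boldsymbol x}(t)\,dN_j(t)\big\}.$$

Let $c_1>0$ be a known bound on $\sum_{i=0}^D|w^*_{i,j}|$ for all $j$, and put
$$c_0=\sup g,\qquad \gamma=g(1/\phi),\qquad b=c_1\max(1,c_0),\qquad \rho=c_0c_1\phi e^{b}.$$
The inequality $\rho<1$ is a contraction condition of the type used by Brémaud and Massoulié (1996). We treat both $\rho<1$ and $\rho\ge1$. Throughout, constants depend only on $(g,\phi,c_1)$ unless stated otherwise.

## 3 Structure learning from expiry times

Let $A_i(t)$ be the time since the last event of node $i$ strictly before $t$, or $\infty$ if there is none. When $A_i$ crosses $\phi$, the covariate $x_i$ drops from $\gamma$ to $0$, and almost surely no other covariate changes. At that moment $\lambda_j$ is divided by $\exp(\gamma w^*_{i,j})$, whatever the rest of the network does. We estimate this ratio.

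### 3.1 One-sided kernels

Let $B$ be a sufficiently large constant. For a *level* $y\ge2$, set
$$
\begin{aligned}
L&=\lceil B\log y\rceil,& Q&=\lceil B\rceil, &&\text{if }\rho<1,\\
L&=\lceil 2\sqrt{\log y}\,\rceil,& Q&=\lceil 4Be^{(B+1)L}\rceil, &&\text{if }\rho\ge1.
\end{aligned}\tag{2}
$$
With $P_l$ the Legendre polynomials, let $K(u)=\sum_{l=0}^{L-1}(2l+1)P_l(1-2u)$ on $(0,1)$, and $K=0$ elsewhere. Define
$$K_\pm(a)=Q\,K\big(\pm Q(a/\phi-1)\big).$$
The logarithmic or subpolynomial factor in our bounds is
$$\ell(y)=\begin{cases}\log y,&\rho<1,\\ \exp(C_0\sqrt{\log y}),&\rho\ge1,\end{cases}$$
where $C_0$ is a sufficiently large constant.

### 3.2 Proposed estimator

Fix $\delta\in(0,1/2]$ and let $n=T/\log(d/\delta)$. For a sufficiently large constant $C_1$, put
$$r_T=\begin{cases}C_1\,\ell(\min(d,n))/\sqrt n&\text{under complete observation},\\ C_1\,\ell(n)/\sqrt n&\text{under partial observation}.\end{cases}$$

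**Step 1 (pairwise ratios).** With the kernels of level $n$, compute
$$S^\pm_{i,j}=\int_0^TK_\pm(A_i(t))\,dN_j(t),\qquad \check w_{i,j}=\gamma^{-1}\log\big(S^-_{i,j}/S^+_{i,j}\big).$$

**Step 2 (correction for long records).** Under partial observation, or if $n<d^5$, set $\bar w_{i,j}=\check w_{i,j}$. Otherwise take the kernels of level $B_1d$, for a sufficiently large constant $B_1$. Define $\boldsymbol\psi=(\psi_0,\dots,\psi_d)^\top$ by $\psi_0=1$ and $\psi_i=K_-(A_i)-K_+(A_i)$, and put
$$\mathbf V=\frac1T\int_0^T\boldsymbol\psi\,\tilde{\boldsymbol x}^\top dt,\qquad
\check w_{0,j}=\log\frac{N_j(T)}{\int_0^T\exp(\sum_{i=1}^d\check w_{i,j}x_i)\,dt}.$$
Update $\check{\boldsymbol w}_j=(\check w_{0,j},\dots,\check w_{d,j})^\top$ to
$$\bar{\boldsymbol w}_j=\check{\boldsymbol w}_j+\mathbf V^{-1}\frac1T\int_0^T\boldsymbol\psi\,\big\{e^{-\check{\boldsymbol w}_j^\top\tilde{\boldsymbol x}}\,dN_j-dt\big\}.\tag{3}$$

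**Step 3 (selection and refit).** Let $\widehat{\mathcal E}=\{(i,j):1\le i\ne j\le d,\ |\bar w_{i,j}|>r_T\}$. Define $\widehat{\widetilde{\mathbf W}}$ as a minimizer of $\mathcal L$ subject to
$$\|\tilde{\boldsymbol w}_j\|_1\le c_1,\qquad |w_{i,j}-\bar w_{i,j}|\le r_T\ \text{ on }\widehat{\mathcal E},\qquad w_{i,j}=0\ \text{ off }\widehat{\mathcal E}\quad(i\ge1).\tag{4}$$

If an operation is undefined, $\widehat{\mathcal E}$ has a cycle, or (4) is infeasible, return zero. The output is thus always a DAG. Steps 1 and 2 are explicit, and Step 3 consists of $d$ separate convex programs.

## 4 Statistical properties

The Structural Hamming Distance $\mathrm{SHD}(\widehat{\mathbf W},\mathbf W^*)$ is the number of pairs $1\le i\ne j\le d$ with $\operatorname{sign}(\hat w_{i,j})\ne\operatorname{sign}(w^*_{i,j})$. We use the following conditions.

- **A1.** The process follows (1), starts from an empty history, and has no simultaneous events.
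- **A2.** $g\ge0$, $g(0)=0$, $\gamma>0$ and $c_0<\infty$.
- **A3.** $\sum_{i=0}^D|w^*_{i,j}|\le c_1$ for every $j\le D$.
- **A4.** The graph is a DAG without self-loops.
- **A5.** Every nonzero entry of $\mathbf W^*$ has modulus at least $\beta$.

Conditions A1–A4 correspond to the model assumptions A1 and A3–A5 of ZGJ, who use $\gamma>0$ in their Lemma C.4. Nothing is assumed about the total outgoing weight of a node.

### 4.1 Parameter estimation and DAG recovery

**Theorem 1 (Entrywise error).** *Assume A1–A3. There is a constant $n_0$ such that, if $n\ge n_0$, then with probability at least $1-\delta$,*
$$\max_{1\le i,j\le d}|\bar w_{i,j}-w^*_{i,j}|\le r_T.\tag{5}$$

The bound does not involve $D$ and does not require acyclicity. It therefore covers feedback cycles, as well as confounders and mediators that follow (1).

**Theorem 2 (Consistency of the DAG estimator).** *Assume A1–A4 and $n\ge n_0$.*

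*(i) On the event (5), $\widehat{\mathbf W}$ has no false edges and $\|\widehat{\mathbf W}-\mathbf W^*\|_{\rm F}\le2r_T\sqrt{s^*}$.*

*(ii) If A5 holds with $\beta>2r_T$, then $\mathrm P\{\mathrm{SHD}(\widehat{\mathbf W},\mathbf W^*)=0\}\ge1-\delta$.*

*(iii) In the setting of (ii), suppose that observation is complete and $\delta\to0$. Restrict each $\nabla^2\mathcal L_j(\tilde{\boldsymbol w}^*_j)$ to the intercept and the parents of $j$. If the eigenvalues of all these matrices exceed a fixed positive number with probability tending to one, then*
$$\|\widehat{\widetilde{\mathbf W}}-\widetilde{\mathbf W}^*\|_{\rm F}=O_{\rm P}\big(\sqrt{(s^*+d)/T}\big).$$

Under the assumptions of ZGJ's Theorem 3, the choice $\log(1/\delta)=\beta\sqrt T/d$ gives $\delta\to0$, $n\to\infty$ and $r_T/\beta\to0$. Parts (ii) and (iii) then give both of their conclusions for our estimator, with $s^*+d$ in place of $d^2$. Parts (i) and (ii) use no eigenvalue condition.

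**Remark 1.** The eigenvalue condition on the full Hessian (A6 in ZGJ) excludes many sparse graphs. Suppose that $p$ nodes have no parents, so that they are independent Poisson processes. Let $u_i=1/p$ on these nodes and $u_i=0$ on the others, and let $u_0=-\sum_{i\ge1}u_i\mathrm Ex_i(\phi)$. Then $|u_0|$ is bounded below, while
$$\mathrm E\{\boldsymbol u^\top\nabla^2\mathcal L_j(\tilde{\boldsymbol w}_j^*)\boldsymbol u\}\le e^bc_0^2(1/p+\phi/T).$$
That condition thus fails whenever $p\to\infty$.

### 4.2 Minimax observation time

Let $T^*(d,\beta)$ be the infimum of the time lengths at which some estimator has $\mathrm P(\mathrm{SHD}=0)\ge0.9$ for every model satisfying A1–A5. It is defined separately for complete and partial observation.

**Theorem 3 (Minimax observation time).** *Fix any $\phi,c_1>0$ and any $g$ satisfying A2. Put $m=\min(d,1/\beta)$ under complete observation and $m=1/\beta$ under partial observation. There are constants $c,C,\beta_0>0$ such that, for all $d\ge2$ and $0<\beta\le\beta_0$,*
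$$c\,\frac{(\log d)(\log m)^2}{\beta^2}\ \le\ T^*(d,\beta)\ \le\ C\,\frac{\log d}{\beta^2}\times\begin{cases}(\log m)^2,&\rho<1,\\ \exp(C\sqrt{\log m}),&\rho\ge1.\end{cases}$$

For $\rho<1$, the theorem has three further consequences.

First, the rate in (5) is minimax optimal at $\delta=0.1$ for large $n$. If $\beta$ is a small constant multiple of $r_T$, then $T<T^*(d,\beta)$. An estimator with entrywise error below $\beta/2$ would nevertheless recover the graph by thresholding.

Second, unobserved nodes change the required time only by a constant factor once $d$ exceeds a fixed positive power of $1/\beta$.

Third, acyclicity does not change the order of the required time. The lower bound uses DAGs with a known ordering, whereas Theorem 1 allows cycles.

## 5 Discussion

We have determined the order of the observation time for $\rho<1$, and determined it up to a factor $m^{o(1)}$ for all $\rho$. Three questions remain. **(a)** For $\rho\ge1$ the two bounds in Theorem 3 differ, and we do not know whether strong coupling forces a super-logarithmic factor. **(b)** The method uses the exact lag width and exact event times. The effect of timing noise is not covered. **(c)** The tuning constants supplied by the proofs are conservative, and we have not studied their numerical calibration.

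## Appendix A. Notations

The constants $c,C>0$ may change from line to line, and $\mathrm I(\cdot)$ is an indicator. We write $[\boldsymbol z^\alpha]F$ for a Taylor coefficient at zero and $\|\pi\|$ for the total variation of a signed measure.

Time is measured in units of $\phi$ from now on, which changes $T$ by a constant factor. The window then has length one, and the intensities in (1) acquire a factor $\phi$. With $\Lambda=\phi e^b$,
$$e^{-2b}\Lambda\le\lambda_j\le\Lambda,\qquad \rho=c_0c_1\Lambda .$$

Put $h=1/Q\le1/2$ and $\sigma_y=L\sqrt Q$. Orthogonality and $|P_l|\le1$ give
$$\int K_\pm(a)P(a)\,da=P(1)\ \text{ for polynomials $P$ of degree}<L,\qquad \|K_\pm\|_2^2=\|K_\pm\|_\infty=\sigma_y^2.\tag{A.1}$$
In terms of Jacobi polynomials, $K(u)=LP^{(1,0)}_{L-1}(1-2u)$ and $\int_{-1}^1|P^{(1,0)}_{L-1}|=O(L^{-1/2})$; see Szegő (1975), (4.5.3) and Theorem 7.34. Hence
$$\|K_\pm\|_1\le C\sqrt L.\tag{A.2}$$

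## Appendix B. Proofs of main results

Appendix B.1 analyzes the process near expiry times. Appendix B.2 constructs the networks used in the lower bound. Appendix B.3 proves the theorems.

### B.1 Preliminary lemmas on model (1)

We construct the process by thinning. Each node $j$ receives *candidates* from an independent Poisson process of rate $\Lambda$ on $(0,\infty)$. Each candidate carries an independent mark with two independent parts:

- a coin with success probability $\exp\{w^*_{0,j}+c_0\sum_{l\ge1}\max(w^*_{l,j},0)-b\}\le1$;
- a Poisson set of *tests* $(l,u)\in\{1,\dots,D\}\times[0,c_0]$, with intensity $|w^*_{l,j}|\,du$.

A candidate at time $t$ is accepted if its coin succeeds and $w^*_{l,j}\{x_l(t)-u\}>0$ for all its tests. By the Poisson void formula, this has probability $\lambda_j(t)/\Lambda$. The accepted candidates therefore follow (1). The number of tests is Poisson with mean at most $c_0c_1$. Let $\mathcal G_t$ be generated by the marked candidates up to time $t$.

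Let $Y$ be one of the processes $1$, $\lambda_j/\Lambda$ or $x_l/c_0$. Write $\mathrm E^s$ for expectation after an independently marked candidate is added at node $i$ and time $s$. For $0\le t_0\le s-L$, define
$$f_s(a)=\mathrm E^s\big[\mathrm I\{A_i(s+a)=a\}\,Y(s+a)\mid\mathcal G_{t_0}\big].$$

**Lemma B.1 (Polynomial approximation on each side of the lag).** *Assume A1–A3, and choose $L,Q$ by (2). On each of $(1-h,1)$ and $(1,1+h)$, the function $f_s$ is uniformly within $Cy^{-2}$ of a polynomial of degree less than $L$.*

**Proof.** The value $Y(s+a)$ is the probability that an independently marked *probe* at time $s+a$ passes its coin and tests. For $\lambda_j/\Lambda$ we use the mark above. For $x_l/c_0$ we use one test with a uniform threshold, and for $1$ we use none. Thus $f_s(a)$ is the conditional probability of the event $E$ that $A_i(s+a)=a$ and the probe passes.

*Relevant candidates.* Cut time into slots of length $h$ with endpoints in $s+h\mathbb Z$, numbered consecutively. Fix one of the two intervals for $a$, and let $J_0$ be the slot containing the probe. Call the slots $J_\nu=J_0-\nu$, $0\le\nu\le L$, *special*. They all lie after $t_0$.

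Give the probe an extra dummy test at node $i$. Declare the probe and the added candidate *relevant*, assigning the latter to the slot ending at $s$. Recursively, if a relevant point in slot $r$ has a test at node $l$, declare relevant all candidates of $l$ in slots $r-Q,\dots,r$ that do not precede $J_L$. The dummy test makes all candidates of $i$ in $(s,s+a)$ relevant. Let $R$ count the relevant candidates in special slots, excluding the probe and the added candidate.

Let $\mathcal H$ record all the randomness except the positions of candidates within special slots. In particular, it records their numbers, nodes and marks. It determines the relevant set and the acceptance of all candidates before $J_L$. Given $\mathcal H$, the omitted positions, rescaled to $(0,1)$, are independent uniform *phases*. The probe has a deterministic phase $v$, which is affine in $a$.

*The event $R<L$.* Given $\mathcal H$, the event $E$ is determined by comparisons $t'<t$ and $t'\ge t-1$, where $t$ is relevant and $t'$ is relevant or precedes $J_L$. Such a comparison is undecided only if $t\in J_\nu$ and $t'\in J_\nu\cup(J_\nu-1)$ for some $\nu$. Comparisons with the added candidate are decided, because it lies on a slot boundary.

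If $R<L$, then some $J_\nu$ with $1\le\nu\le L$ contains no relevant candidate. No undecided comparison links the points on the two sides of this slot. Hence $E$ depends on only two objects, which are conditionally independent:

- the phases in $J_{\nu+1},\dots,J_L$, whose law does not involve $v$;
- the ordering of $v$ and the $R'\le R$ relevant phases in $J_0,\dots,J_{\nu-1}$.

An ordering with $l$ phases below $v$ has probability $v^l(1-v)^{R'-l}/\{l!(R'-l)!\}$. So on $\{R<L\}$, the probability of $E$ given $\mathcal H$ is a polynomial in $a$ of degree less than $L$. Since $R$ is independent of $\mathcal G_{t_0}$, it remains to show that $\mathrm P(R\ge L)\le Cy^{-2}$.

*Tail of $R$.* Reveal each pair (node, slot) when the recursion first requests it, and answer repeated requests with fresh independent copies. This can only increase $R$, and it produces a multitype branching process.

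Take $z>1$ and numbers $\theta_r\ge0$, with $\theta_r=0$ before $J_L$. Put $\Psi_r=\Lambda h\sum_{r'=r-Q}^r\theta_{r'}$. Suppose that for all slots from $J_L$ to $J_0$,
$$z^{\mathrm I(r\text{ special})}\exp\{c_0c_1(e^{\Psi_r}-1)\}\le1+\theta_r,\qquad \Psi_r\le C.\tag{B.1}$$
Consider the generating function, at $z$, of the number of members of a family that lie in special slots. By induction on the number of generations, it is at most $1+\theta_r$ for the family of a candidate in slot $r$, itself included. It is at most $e^{\Psi_r}$ for the family started by one test from that slot. The two initial points have at most two tests plus a Poisson number with mean at most $2c_0c_1$. Hence $\mathrm Ez^R\le C$ and $\mathrm P(R\ge L)\le Cz^{-L}$.

If $\rho<1$, fix $h_0>0$ with $\rho(1+h_0)<1$ and take $\theta_r=\theta$. For $h\le h_0$, the exponential in (B.1) is at most $1+\rho(1+h_0)\theta+O(\theta^2)$. So (B.1) holds for some constants $\theta>0$ and $z>1$. For large $B$ we have $h\le h_0$ and $z^{-L}\le y^{-2}$.

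If $\rho\ge1$, choose $B\ge1$ with $\exp\{c_0c_1(e^{3\Lambda/B}-1)\}\le2$. Write slot $r$ as $J_0-\tau_r$, where $0\le\tau_r\le L$, and take
$$z=e^L,\qquad \theta_r=e^{-B\tau_r}+2z\,\mathrm I(r\text{ special}).$$
At most two of any $Q+1$ consecutive slots are special. By (2),
$$\Psi_r\le\Lambda(h+1/B)e^{-B\tau_r}+4\Lambda hz\le(3\Lambda/B)e^{-B\tau_r}.$$
By convexity, the exponential in (B.1) is at most $1+e^{-B\tau_r}\le2$. Thus (B.1) holds, and $z^{-L}=e^{-L^2}\le y^{-2}$. ∎

**Lemma B.2 (Kernel time averages).** *Assume A1–A3, $T\ge2L+6$ and $\xi\ge1$. For each $i$ and $Y$ there are random variables $\mu_\pm$ such that, for each sign, with probability at least $1-2e^{-\xi}$,*
$$\Big|\frac1T\int_0^TK_\pm(A_i(t))Y(t)\,dt-\mu_\pm\Big|\le C\big(L\sqrt{\xi/T}+1/y\big).$$
*These variables satisfy:*

*(a) $\mu_-=e^{\gamma w^*_{i,j}}\mu_+$ and $\mu_+\ge c$, if $Y=\lambda_j/\Lambda$;*

*(b) $\mu_-=\mu_+$, if $Y=1$ or $Y=x_l/c_0$ with $l\ne i$;*

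*(c) $\mu_--\mu_+\ge c$, if $Y=x_i/c_0$.*

**Proof.** Fix a sign. For integers $L\le\nu\le\lfloor T\rfloor-3$, let
$$Z_\nu=\sum_{s}\int K_\pm(a)\,\mathrm I\{A_i(s+a)=a\}\,Y(s+a)\,da,$$
where $s$ runs over the candidates of $i$ in $(\nu,\nu+1]$. A term is nonzero only if $s$ is accepted and followed by a gap of at least $1/2$. There are at most two such terms, so $|Z_\nu|\le C\sqrt L$ by (A.2). For the same reason, $\sum_\nu Z_\nu$ differs from $\int_0^TK_\pm(A_i)Y\,dt$ by at most $CL^{3/2}\le CL\sqrt T$.

Each $Z_\nu$ is $\mathcal G_{\nu+3}$-measurable. Along each residue class modulo $L+3$, the variables $Z_\nu-\mathrm E(Z_\nu\mid\mathcal G_{\nu-L})$ are therefore martingale differences. A class has at most $CT/L$ terms, so its sum has sub-Gaussian norm at most $C\sqrt T$ by the Azuma–Hoeffding inequality. The sum over all classes has sub-Gaussian norm at most $CL\sqrt T$.

Take $t_0=\nu-L$ for $s\in(\nu,\nu+1]$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1), followed by Lemma B.1, (A.1) and (A.2), gives
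$$\mathrm E(Z_\nu\mid\mathcal G_{\nu-L})=\Lambda\int_\nu^{\nu+1}\!\!\int K_\pm(a)f_s(a)\,da\,ds=\Lambda\int_\nu^{\nu+1}f_s(1\pm)\,ds+O(\sqrt L\,y^{-2}).$$
Since $\sqrt L\le Cy$, the inequality follows with $\mu_\pm=(\Lambda/T)\int_L^{\lfloor T\rfloor-2}f_s(1\pm)\,ds$.

It remains to identify the one-sided limits. Almost surely no original candidate lies at $s$ or $s+1$. As $a\to1$, the indicator in $f_s(a)$ therefore tends to the indicator of the event that $s$ is accepted and $N_i((s,s+1])=0$. This event has conditional probability at least $e^{-2b-\Lambda}$. On it, $x_i$ drops from $\gamma$ to $0$ at $s+1$, and all other covariates are continuous there. Dominated convergence gives the existence of the limits and (a)–(c). ∎

### B.2 Supporting lemmas for the lower bound

The first lemma is a standard fact about extrapolation of analytic functions. The second uses a Jackson-type kernel.

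**Lemma B.3 (Taylor coefficients from admissible values).** *Let $\mathcal I\subset(0,1]$ be a compact interval of positive length. There are $C$ and $R_0\ge2$, depending only on $\mathcal I$, with the following property. For $1\le\nu\le5$ and $J\ge1$, there is a grid of $J^\nu$ points in $\mathcal I^\nu$ carrying signed measures $\pi_\alpha$, $\alpha\in\{0,\dots,J-1\}^\nu$, such that $\|\pi_\alpha\|\le C^J$ and*
$$\Big|\int F\,d\pi_\alpha-[\boldsymbol z^\alpha]F\Big|\le e^{-J}\sup_{\boldsymbol z\in\mathbb C^\nu:\,\|\boldsymbol z\|_\infty\le R_0}|F(\boldsymbol z)|$$
*for every entire $F$. The error is zero for polynomials of degree less than $J$ in each variable.*

**Proof.** Use $J$ points with spacing $|\mathcal I|/J$ in each coordinate. Let $\int F\,d\pi_\alpha$ be the coefficient of $\boldsymbol z^\alpha$ in the Lagrange interpolant of $F$. In one variable,
$$\|\pi_\alpha\|\le\sum_{l=0}^{J-1}\frac{(2J/|\mathcal I|)^{J-1}}{l!\,(J-1-l)!}\le(4e/|\mathcal I|)^J,$$
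so $C=(4e/|\mathcal I|)^5$ suffices. By Cauchy's estimates, the Taylor terms with some exponent at least $J$ sum to at most $160R_0^{-J}\sup|F|$ on $\mathcal I^\nu$. Take $R_0=160eC$. ∎

**Lemma B.4 (A concentrated polynomial density).** *For $k\ge10$ there is a polynomial probability density $q$ on $[0,1]$, of degree at most $k$ and with coefficients bounded by $e^{Ck}$, such that*
$$q(0)=q'(0)=q(1)=0,\qquad \int_0^1uq(u)\,du\le Ck^{-2}.$$

**Proof.** Let $\nu=\lfloor k/5\rfloor$. The formula $\Phi(\sin^2\vartheta)=\sin^2(\nu\vartheta)/(\nu\sin\vartheta)^2$ defines a polynomial of degree $\nu-1$. It satisfies $0\le\Phi(u)\le\min\{1,(\nu^2u)^{-1}\}$ on $(0,1]$, and $\Phi\ge4/\pi^2$ on $[0,\nu^{-2}]$. Hence
$$\int_0^1u^2(1-u)\Phi^5\,du\ge c\nu^{-6},\qquad\int_0^1u^3\Phi^5\,du\le C\nu^{-8}.$$
Take $q$ proportional to $u^2(1-u)\Phi^5$. Since $q\le Ck^6$ on $[0,1]$, the exact case of Lemma B.3 bounds its coefficients. ∎

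**Lemma B.5 (Descendants can imitate a node).** *Assume A2. There is a constant $C_2$ such that, for every sufficiently large integer $k$, some model satisfying A1–A4 on a node set $\mathcal U\ni1$ has the following properties.*

*(i) $|\mathcal U|\le e^{C_2k}$, and every edge weight has modulus at least $e^{-C_2k}$.*

*(ii) There are numbers $|v_l|\le1$, with $v_1=1$, such that $\Xi(t)=k+\sum_{l\in\mathcal U}v_lx_l(t)$ satisfies $\mathrm E\,\Xi(t)^2\le Ck^{-2}$ for all $t\ge k+2$.*

**Proof.** We attach many subnetworks to node 1 and combine their outputs into a linear filter with kernel close to $q$.

Let $\Gamma(u)=\mathrm E\,g(Z/\phi)$, where $Z$ is Poisson with mean $\phi u$. On $[0,\infty)$ this function is Lipschitz and takes values in $[0,c_0]$. It extends to an entire function $\sum_{l\ge1}\gamma_lu^l$ with $\gamma_1=\phi\gamma>0$. Being bounded on $[0,\infty)$, it is not linear, so we can fix $p\ge2$ with $\gamma_p\ne0$.

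Choose $\kappa>0$ with $\kappa(4+2/\gamma)\le c_1/2$. Put $\mathcal I=[e^{-2\kappa},e^{-\kappa}]$, and take $R_0$ from Lemma B.3. Let
$$\Gamma_*=\max_{u\in\mathbb C:\,|u|\le eR_0^2}|\Gamma(u)|,\qquad\varepsilon=\min\{c_1/2,\ 1/(R_0\Gamma_*)\}.$$

*Step 1: modules.* Node 1 is Poisson with rate $\phi$. A *module* with parameters $a\in\mathcal I$ and $\boldsymbol z\in\mathcal I^5$ consists of a trigger node and $k+1$ layers of $M\ge k$ nodes each.

The trigger has intensity $\phi ae^{x_1(t)/k}$. Let $\zeta$ be its covariate divided by $\gamma$. Let $\bar x_\nu$ be the average covariate of layer $\nu$, with $\bar x_0=0$. Each node of layer $\nu\le k$ has intensity
$$\phi\,z_2\,z_1^{1-\zeta(t)}\exp\{\varepsilon z_3\bar x_{\nu-1}(t)\}.$$
Layer $k+1$ follows the same rule with $(z_4,z_5)$ in place of $(z_2,z_3)$. For large $k$, any collection of modules attached to node 1 satisfies A3 and A4, and all edge weights are at least $c/M$.

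Given the path $\zeta$, define $X_0=0$ and
$$X_\nu(t)=\Gamma\Big(z_2\int_{t-1}^tz_1^{1-\zeta(s)}e^{\varepsilon z_3X_{\nu-1}(s)}\,ds\Big),\tag{B.2}$$
again with $(z_4,z_5)$ when $\nu=k+1$. Conditionally on the trigger and the earlier layers, the nodes of a layer are independent Poisson processes. So the errors $e_\nu=\sup_{t\ge\nu}\|\bar x_\nu(t)-X_\nu(t)\|_{L^2}$ satisfy $e_\nu\le c_0M^{-1/2}+Ce_{\nu-1}$. This gives
$$e_{k+1}\le e^{Ck}M^{-1/2}.\tag{B.3}$$

*Step 2: response to one trigger event.* Let $H_{\boldsymbol z}(u)$ be the value of $X_{k+1}(u)$ for $\zeta=\mathrm I_{(0,1]}$ minus its value for $\zeta\equiv0$, with (B.2) applied on the whole real line. For these two paths, $z_1^{1-\zeta}$ equals $1$ or $z_1$. Thus $H_{\boldsymbol z}(u)$ is entire in $\boldsymbol z$. If $\|\boldsymbol z\|_\infty\le R_0$, induction in (B.2) gives $|X_\nu|\le\Gamma_*$, and so $|H_{\boldsymbol z}(u)|\le2\Gamma_*$.

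We compute some Taylor coefficients at $z_1=0$. There, with $O_u=[u-1,u]\cap[0,1]$,
$$H_{\boldsymbol z}(u)=\Gamma\Big(z_4\int_{O_u}e^{\varepsilon z_5X_k(s)}\,ds\Big).$$
Put $\chi=\varepsilon\gamma_1z_2z_3$ and $\Upsilon_\nu=\varepsilon z_3X_\nu$. For $0\le s\le1$ and $1\le\nu\le k$,
$$\Upsilon_\nu(s)=\frac{\chi}{\gamma_1z_2}\,\Gamma\Big(z_2\int_0^se^{\Upsilon_{\nu-1}}\Big).$$
These functions are entire in $(z_2,\chi)$. At $z_2=0$ they are the Picard iterates of $\Upsilon'=\chi e^{\Upsilon}$, $\Upsilon(0)=0$. By induction, the $\nu$th iterate agrees with the solution $-\log(1-\chi s)$ through order $\chi^\nu$. Hence $[z_2^lz_3^{l-1}]\,\varepsilon X_k(s)=(\varepsilon\gamma_1s)^l/l$ for $1\le l\le k$. For $j\in\{1,p\}$ we obtain
$$[z_1^0z_2^lz_3^{l-1}z_4^jz_5]\,H_{\boldsymbol z}(u)=j\gamma_j\frac{(\varepsilon\gamma_1)^l}{l}\,|O_u|^{j-1}\int_{O_u}s^l\,ds.\tag{B.4}$$
The constant factor in (B.4) has modulus at least $e^{-Ck}$.

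*Step 3: shaping the response.* Take $q$ from Lemma B.4 and extend it by zero outside $[0,1]$. The polynomial $q'$ has no constant term. Therefore
$$H(u)=(1-|O_u|^{p-1})\int_{O_u}q'(s)\,ds$$
is a linear combination of the functions (B.4), with coefficients of total modulus at most $e^{Ck}$. Explicitly,
$$H(u)=\begin{cases}(1-u^{p-1})\,q(u),&0\le u\le1,\\-\{1-(2-u)^{p-1}\}\,q(u-1),&1\le u\le2,\\0,&u\ge2.\end{cases}$$
It follows that $\int_0^\infty|H-q|\le p\int_0^1uq(u)\,du\le Ck^{-2}$.

Apply Lemma B.3 with $J$ a large constant multiple of $k$. It gives a signed measure $\pi$ on $O(k^5)$ points of $\mathcal I^5$ with
$$\|\pi\|\le e^{Ck},\qquad\int_0^{k+2}\Big|\int H_{\boldsymbol z}(u)\,\pi(d\boldsymbol z)-q(u)\Big|\,du\le Ck^{-2}.\tag{B.5}$$

*Step 4: isolating single trigger events.* Fix $t\ge k+2$. The variable $X_{k+1}(t)\in[0,c_0]$ depends only on the trigger events in $(t-k-2,t)$. Given $N_1$, these events form a Poisson process with intensity $\phi ae^{x_1/k}$.

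Expand $F_{\boldsymbol z}(a)=\mathrm E\{X_{k+1}(t)\mid N_1\}$ according to the number of such events. The series is entire in $a$, satisfies $|F_{\boldsymbol z}(a)|\le c_0e^{Ck|a|}$, and has
$$F_{\boldsymbol z}'(0)=\phi\int_0^{k+2}H_{\boldsymbol z}(u)\,e^{x_1(t-u)/k}\,du.$$
Lemma B.3, with $J$ a larger constant multiple of $k$, gives a deterministic signed measure $\pi'$ on $O(k)$ points of $\mathcal I$ such that
$$\|\pi'\|\le e^{Ck},\qquad\Big|\int F_{\boldsymbol z}\,d\pi'-F'_{\boldsymbol z}(0)\Big|\le\frac{1}{k^2\|\pi\|}\tag{B.6}$$
for all $\boldsymbol z\in\mathcal I^5$, all $t\ge k+2$ and all paths of $N_1$.

*Step 5: the network.* Let $\Pi=\pi'\otimes\pi$. For each atom $(a,\boldsymbol z)$ of $\Pi$, attach $M$ modules with these parameters to node 1, and average their outputs $\bar x_{k+1}(t)$. Let $\mathcal X(t)$ be the integral of these averages against $\Pi/\phi$.

The modules are conditionally independent given $N_1$. Combining this with (B.3), (B.5) and (B.6) yields
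$$\Big\|\mathcal X(t)-\int_0^1q(u)e^{x_1(t-u)/k}\,du\Big\|_{L^2}\le Ck^{-2}+e^{Ck}M^{-1/2}.$$
Choose $M=\lceil e^{C'k}\rceil$, with $C'$ so large that the last term is at most $k^{-2}$ and $k\|\Pi\|\le\phi M^2$. There are $O(k^7M^2)$ nodes, so (i) holds.

Set $\Xi=x_1+k-k\mathcal X$, which has the form required in (ii). Since $k(e^{x/k}-1)=x+O(1/k)$ on $[0,c_0]$,
$$\|\Xi(t)\|_{L^2}\le\Big\|\int_0^1q(u)\{x_1(t)-x_1(t-u)\}\,du\Big\|_{L^2}+\frac Ck.$$
Finally, $\mathrm E\{x_1(t)-x_1(t-u)\}^2\le2\phi c_0^2u$. By Jensen's inequality and Lemma B.4, the first term is also at most $C/k$. ∎

### B.3 Proofs of main theorems

**Proof of Theorem 1.** We use Bernstein's inequality for counting process martingales (van de Geer, 1995, Lemma 2.1). If $U$ is predictable, $|U|\le\kappa$ and $\int_0^TU^2\lambda_j\,dt\le v$, then
$$\mathrm P\Big\{\Big|\int_0^TU\,(dN_j-\lambda_j\,dt)\Big|>\sqrt{2v\xi}+2\kappa\xi\Big\}\le2e^{-\xi}.\tag{B.7}$$
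At most $2T+1$ events of node $i$ are followed by a gap of at least $1/2$. So (A.1) gives $\int_0^TK_\pm(A_i)^2\,dt\le(2T+1)\sigma_y^2$.

For large $n_0$, both levels used by the estimator satisfy $y\le n$. Hence $\sigma_y\le\sigma_n=n^{o(1)}$ and $T\ge2L+6$. Take $\xi=C\log(d/\delta)$. Apply (B.7) to $U=1$, $K_\pm(A_i)$, $x_l/\lambda_j$ and $K_\pm(A_i)x_l/\lambda_j$, for $1\le i,j\le d$ and $0\le l\le d$.

A union bound over $O(d^3)$ events shows that, with probability at least $1-\delta$, all these martingale integrals are $O(T\sigma_y/\sqrt n)$ and all the bounds of Lemma B.2 for observed nodes hold. We work on this event. In particular, $N_j(T)\le CT$.

*Step 1 of the estimator.* By Lemma B.2(a), $S^\pm_{i,j}/T=\Lambda\mu_\pm+O(\sigma_n/\sqrt n)$, where $\mu_\pm\ge c$ and $\mu_-/\mu_+=e^{\gamma w^*_{i,j}}$. Thus
$$\max_{1\le i,j\le d}|\check w_{i,j}-w^*_{i,j}|\le C\sigma_n/\sqrt n.$$
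By (2), $\sigma_n\le C\ell(n)$. If $n<d^5$, then also $\sigma_n\le C\ell(\min(d,n))$. This proves (5) whenever the correction (3) is not applied.

*Step 2 of the estimator.* Now let $D=d$, $n\ge d^5$ and $y=B_1d$. Put $\Delta=\check{\boldsymbol w}_j-\tilde{\boldsymbol w}^*_j$. The definition of $\check w_{0,j}$ gives $|\Delta_0|\le c_0\sum_{i\ge1}|\Delta_i|+C\sigma_n/\sqrt n$. Hence
$$\|\Delta\|_1\le Cd\sigma_n/\sqrt n\le n^{-3/10+o(1)}.$$
By (3),
$$\mathbf V(\bar{\boldsymbol w}_j-\tilde{\boldsymbol w}_j^*)=\frac1T\int_0^T\boldsymbol\psi\,(1-\Delta^\top\tilde{\boldsymbol x})\Big(\frac{dN_j}{\lambda_j}-dt\Big)+\frac1T\int_0^T\boldsymbol\psi\,\big(e^{-\Delta^\top\tilde{\boldsymbol x}}-1+\Delta^\top\tilde{\boldsymbol x}\big)\frac{dN_j}{\lambda_j}.$$
The first term is a linear combination of the martingale integrals above, so its entries are $O\{(1+\|\Delta\|_1)\sigma_y/\sqrt n\}$. The entries of the second are $O(\sigma_y^2\|\Delta\|_1^2)\le n^{-3/5+o(1)}$. Therefore
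$$\|\mathbf V(\bar{\boldsymbol w}_j-\tilde{\boldsymbol w}_j^*)\|_\infty\le C\sigma_y/\sqrt n.\tag{B.8}$$

Let $\epsilon=C(\sigma_y/\sqrt n+1/y)$. Choosing first $B_1$ and then $n_0$ large makes $d\epsilon$ as small as we wish. By Lemma B.2(b) and (c), every row $i\ge1$ of $\mathbf V$ has $V_{ii}\ge c$ and $|V_{il}|\le\epsilon$ for $l\ne i$. Also $V_{00}=1$, and $|V_{0l}|\le c_0$ for $l\ge1$. For any $\boldsymbol u\in\mathbb R^{d+1}$, with $u_*=\max_{i\ge1}|u_i|$, we get
$$|u_0|\le\|\mathbf V\boldsymbol u\|_\infty+c_0du_*,\qquad cu_*\le\|\mathbf V\boldsymbol u\|_\infty+\epsilon(|u_0|+du_*).$$
It follows that $u_*\le C\|\mathbf V\boldsymbol u\|_\infty$ and that $\mathbf V$ is invertible. Together with (B.8) and $\sigma_y\le C\ell(d)$, this proves (5). ∎

**Proof of Theorem 2.** Work on the event (5). The set $\widehat{\mathcal E}$ contains only true edges, so it is acyclic. The true parameter, with the edges outside $\widehat{\mathcal E}$ set to zero, is feasible for (4).

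On $\widehat{\mathcal E}$, both $\hat w_{i,j}$ and $w^*_{i,j}$ lie within $r_T<|\bar w_{i,j}|$ of $\bar w_{i,j}$. They thus have the same sign and differ by at most $2r_T$. Outside $\widehat{\mathcal E}$, we have $|w^*_{i,j}|\le2r_T$. This proves (i) and (ii).

In (iii), $\widetilde{\mathbf W}^*$ itself is feasible. The error $\Delta=\widehat{\widetilde{\mathbf W}}-\widetilde{\mathbf W}^*$ is supported on the set $S$ of intercepts and true edges. On the convex feasible set, each Hessian dominates $e^{-2b}$ times its value at the truth. So for some fixed $c'>0$, with probability tending to one,
$$0\ge\mathcal L(\widehat{\widetilde{\mathbf W}})-\mathcal L(\widetilde{\mathbf W}^*)\ge-\|\nabla_S\mathcal L(\widetilde{\mathbf W}^*)\|_2\,\|\Delta\|_{\rm F}+c'\|\Delta\|_{\rm F}^2.$$
Each of the $s^*+d$ gradient coordinates is a normalized martingale integral with second moment at most $C/T$. Markov's inequality gives (iii). ∎

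**Proof of Theorem 3.** *Upper bound.* Take $\delta=0.1$ and $n=9C_1^2\beta^{-2}\ell(m^3)^2$. For small $\beta_0$ we have $n_0\le n\le\beta^{-3}$. Thus $r_T\le C_1\ell(m^3)/\sqrt n=\beta/3$, and Theorem 2(ii) applies. The time length $n\log(10d)$ has the stated order.

*Lower bound.* We use Birgé's inequality (Massart, 2007, Corollary 2.18). For probability measures $\mathrm P_0,\dots,\mathrm P_J$ and disjoint events $E_0,\dots,E_J$,
$$\min_j\mathrm P_j(E_j)\le\max\Big\{\frac{2e}{2e+1},\ \frac{J^{-1}\sum_{j=1}^J\mathrm{KL}(\mathrm P_j,\mathrm P_0)}{\log(J+1)}\Big\}.\tag{B.9}$$

Suppose first that $m$ exceeds a large constant $m_0$. Apply Lemma B.5 with $k=\lfloor(\log m)/(2C_2)\rfloor$. Then $|\mathcal U|\le\sqrt m$, and all edge weights within $\mathcal U$ have modulus at least $m^{-1/2}\ge\beta$.

Add $J$ childless *target* nodes. Under complete observation, take $J=d-|\mathcal U|\ge d/2$. Under partial observation, take $J=d-1$ and observe only node 1 and the targets.

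Under $\mathrm P_0$, each target has intercept zero and receives weight $2\beta$ from every node of $\mathcal U\setminus\{1\}$. Under $\mathrm P_j$, add $\beta\,\Xi(t)$ to the log-intensity of the $j$th target. This creates an edge of weight $\beta$ from node 1 and leaves the other incoming weights in $[\beta,3\beta]$. The parameter vector of a target has $L_1$ norm at most $\beta(k+3\sqrt m)$, which is at most $c_1$ for small $\beta_0$. All $J+1$ models thus satisfy A1–A5, and their observed graphs are distinct.

The law of the nodes in $\mathcal U$ is the same in all these models. Let $\lambda$ and $\lambda'$ be the intensities of the $j$th target under $\mathrm P_j$ and $\mathrm P_0$. Even if all nodes are observed, the point process likelihood formula gives
$$
\begin{aligned}
\mathrm{KL}(\mathrm P_j,\mathrm P_0)&=\mathrm E\int_0^T\Big(\lambda\log\frac{\lambda}{\lambda'}-\lambda+\lambda'\Big)dt\le\frac{\Lambda\beta^2}{2}\int_0^T\mathrm E\,\Xi(t)^2\,dt\\
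&\le C\beta^2\big\{Tk^{-2}+(k+2)(k+c_0\sqrt m)^2\big\}\le\frac{C\beta^2T}{(\log m)^2}+C\beta\log(1/\beta).
\end{aligned}
$$
If $m\le m_0$, use $\mathcal U=\{1\}$ and $\Xi=x_1$ instead. The same final bound holds, because $\log m$ is then bounded.

Now let $T\le c\beta^{-2}(\log d)(\log m)^2$. For small $c$ and $\beta_0$, every divergence is at most $\frac12\log(J+1)$. By (B.9), each estimator recovers the graph with probability at most $2e/(2e+1)<0.9$ in at least one of these models. ∎
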